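# Sharp Limits on the Gain of Monotone Coupled Attention over Softmax Mixtures in Gaussian Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention with coupled moment states merges exactly across blocks and need not be a mixture of softmaxes. How much estimation accuracy can this buy? We answer the question for Gaussian aggregation, comparing positive, monotone, maximum-centered generators with $R$ value states against nonnegative softmax mixtures on the same $n$ scores. For fixed $R\ge2$ and $d=R-1$, the largest ratio of mean squared errors over all generators, score lists and noise variances is

$$(1+o(1))\left(\frac{(\log n)^d}{\lfloor d/2\rfloor!\,\lceil d/2\rceil!}\right)^2 .$$

An explicit generator built from a Laguerre polynomial attains this asymptotic value. Bounds uniform in $R$ show that a gain polynomial in $n$ is possible exactly when $R=\Omega(\log n)$. On tasks where the coupled map is Bayes-optimal, the largest gain at fixed $R$ with real rates has order $(\log n/\log\log n)^d$. Complex rates raise this to $(\log n)^d$ when $R$ is odd and leave its order unchanged when $R$ is even.

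## 1 Introduction

Blockwise softmax carries one value vector from block to block (Milakov & Gimelshein, 2018; Dao, 2024). *Exact Attention Merging Beyond Softmax Mixtures* (Anonymous, 2027), which we call the source paper, shows that $R$ value vectors support exponential-polynomial weights of order $R$. Such weights can be positive and monotone without being a nonnegative softmax mixture. The source paper measures the difference on two Gaussian aggregation tasks. With two states, the coupled map reaches error 0.5002 against a mixture optimum of 0.5118. With three, it reaches 0.5002 against a mixture lower bound of 0.5044. How large can this advantage become?

The Hankel criterion of the source paper decides membership in the mixture class, but does not bound the distance from it. The main difficulty in bounding that distance is uniformity. An extremal generator may change with the context length, and its rates may collide, spread over many scales or become complex.

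We determine the worst case in three steps. First, every positive monotone generator with $R$ states has a competitor with at most $R$ *independent* states. On every list of at most $n$ tokens, the competitor's weights exceed the original weights by a factor of at most $[C(1+\log n/d)]^d$, where $d=R-1$. For $d\le\log n$ this is optimal up to the absolute constant $C$. Second, at fixed $R$ we find the exact leading constant and a generator that attains it. Third, we find the exact order of the gain when the coupled map must be Bayes-optimal, the regime of the source paper's controlled experiments.

For two and three states, our extremal generators are boundary members of the source paper's Ray and quadratic families. From four states on, they are not among its examples.

## 2 Problem Setup

Scores enter only through their gaps $x_i\ge0$ below the maximum score, so every list contains the gap $0$. A generator $H$ gives weights

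$$w_i=w_i^H=H(x_i)/Z_H,\qquad Z_H=\sum_iH(x_i).$$

In the source paper's notation, $H(x)=h(-x)$. Following that paper, a $C^1$ generator is *legal* if it is positive and nonincreasing on $[0,\infty)$. We normalize $H(0)=1$, so $Z_H\ge1$.

An exponential polynomial $\sum_kP_k(x)e^{-a_kx}$ with distinct rates $a_k$ has *order* $\sum_k(\deg P_k+1)$. From now on, rates are listed with multiplicity and may be complex. Let $\mathcal H_R$ be the class of legal generators of order at most $R$. Throughout, $R\ge2$ and $d=R-1$. The letter $C$ denotes absolute constants, and subscripts show dependence.

**State budget.** The class $\mathcal H_R$ consists of all legal generators that merge exactly with $R$ value vectors in the source paper's value-linear model. Its moment rule gives one inclusion, with real and imaginary parts stored for conjugate rates.

Conversely, its continuation argument (Lemma 2 there) bounds by $R$ the rank of every matrix $[H(x_j+b_l)]$ with $b_l>0$. The translates $H(\cdot+b)$ therefore span a space of dimension at most $R$. This space is closed under pointwise limits, so it contains $H$ and is closed under differentiation. Hence $H$ solves a linear constant-coefficient differential equation of order at most $R$.

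**Mixtures.** For a given list, let $\mathcal M$ be the convex hull of the softmax vectors $\big(e^{-\alpha x_i}/\sum_je^{-\alpha x_j}\big)_i$ with $\alpha\in\mathbb R$. Thus the temperatures, gates and number of components may depend on the list. Write $q(x)$ for the weight of a token at gap $x$. By Hölder's inequality, every $q\in\mathcal M$ satisfies

$$q(y)\le q(0)^{1-y/z}q(z)^{y/z},\qquad 0<y<z. \tag{1}$$

**Gaussian aggregation.** The target is $Y\sim\mathcal N(0,1)$. Token $i$ carries $Y$ plus independent centered Gaussian noise of variance $\sigma_i^2>0$. With the best scalar readout, weights $q$ have error

$$\mathrm{MSE}_\sigma(q)=\frac{V(q)}{1+V(q)},\qquad V(q)=\sum_iq_i^2\sigma_i^2 .$$

The *gain* of $w$ on this task is $\inf_{q\in\mathcal M}\mathrm{MSE}_\sigma(q)/\mathrm{MSE}_\sigma(w)$. The weights $w$ are Bayes-optimal exactly when $\sigma_i^2\propto1/w_i$. Define

$$\gamma=\inf_{q\in\mathcal M}\max_i\frac{q_i}{w_i},\qquad \beta=\inf_{q\in\mathcal M}\sum_i\frac{q_i^2}{w_i},$$

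so that $1\le\beta\le\gamma$.

**Lemma 1 (Risk and weight ratios).** *For a fixed generator and list, the supremum of the gain over all noise variances is $\gamma^2$. Its supremum over variances for which $w$ is Bayes-optimal is $\beta$.*

*Proof.* Put $\mu_i=w_i^2\sigma_i^2/V(w)$, which ranges over the interior of the simplex. Then $V(q)/V(w)=\sum_i\mu_i(q_i/w_i)^2$ is continuous, linear in $\mu$ and convex in $q$. The minimax theorem, applied to the simplex and the closure of $\mathcal M$, gives the value $\gamma^2$. The Bayes case is $\mu=w$, which gives $\beta$. The MSE ratio lies between $1$ and $V(q)/V(w)$, and tends to the latter uniformly in $q$ as all variances are scaled to zero. □

Let $\Gamma_R(n)$ and $B_R(n)$ be the suprema of $\gamma$ and $\beta$ over $H\in\mathcal H_R$ and lists of at most $n$ tokens. Define $B_R^{\rm real}(n)$ in the same way using only real rates. The largest possible gain is then $\Gamma_R(n)^2$.

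## 3 Theory

### 3.1 The Gain at Any State Budget

**Theorem 1 (Independent states at the same budget).** *Let $n\ge4$. For each $H\in\mathcal H_R$ there is a generator $G(x)=\sum_{j=1}^Rc_je^{-\alpha_jx}$, with $c_j,\alpha_j\ge0$ independent of the list, such that on every list of at most $n$ tokens*

$$w_i^G\le\Big[C\Big(1+\frac{\log n}{d}\Big)\Big]^d\,w_i^H\qquad\text{for all }i.$$

*Conversely, $\Gamma_R(n)\ge(\log n/(4d))^d$, and real rates suffice for this bound.*

In particular, $\Gamma_R(n)^{1/d}=\Theta(\log n/d)$ uniformly for $d\le\log n$. The upper bound is $n^{o(1)}$ when $R=o(\log n)$. The lower bound is $n^{\Omega(1)}$ when $d=\lfloor c\log n\rfloor$ with $0<c\le1/8$. Since $\Gamma_R$ is nondecreasing in $R$, a polynomial gain is possible exactly when $R=\Omega(\log n)$.

#### 3.1.1 Mixture Construction

Give the right half-plane the hyperbolic metric $|d\zeta|/\operatorname{Re}\zeta$. Let $\Delta$ be the hyperbolic diameter of the set of rates of $H$. Set $\Delta=\infty$ if $H$ has order below $R$ or if $H(\infty)>0$.

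**Lemma 2 (Exponential envelope).** *Let $H\in\mathcal H_R$ and $L\ge8R$. There are at most $R$ functions $g_j(x)=c_je^{-\alpha_jx}$ and numbers $b_j$, with $b_j,c_j,\alpha_j\ge0$, such that on $[0,\infty)$*

$$g_j\le H\le\sum_jb_jg_j+e^{-L}.$$

*The sum $S=\sum_jb_j$ satisfies both $S\le(CL/d)^d$ and $S\le C_RL^{d-1}(1+1/\Delta)$.*

Appendix A proves the lemma by grouping the rates into clusters and assigning one exponential to each cluster.

For Theorem 1, take $L=\max(8R,\log2n)$ and $G=\sum_jb_jg_j$. Then $G\le SH$ and $Z_G\ge Z_H-ne^{-L}\ge Z_H/2$. Hence $w_i^G\le2Sw_i^H$, which is the upper bound.

#### 3.1.2 Gain Lower Bound

Let $H(x)=e^{-x}P(x)$ be legal, with $P$ a polynomial of degree at most $d$. Place one token at gap $0$, $n-2$ tokens at gap $y$ and one at gap $z>y$. Suppose that $q\in\mathcal M$ satisfies $q\le Mw$. Summing its weights and using (1) gives

$$Z_H\le M\big(1+(n-2)H(z)^{y/z}+H(z)\big).$$

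As $z\to\infty$, we have $H(z)^{y/z}\to e^{-y}$. Therefore

$$\Gamma_R(n)\ge\frac{1+(n-2)e^{-y}P(y)}{1+(n-2)e^{-y}}. \tag{2}$$

Take $P(x)=\sum_{k\le d}x^k/k!$, for which $H$ is legal because $P'\le P$. Take $y=\log(n-2)\ge\frac12\log n$. The right side of (2) is then at least $y^d/(2\,d!)\ge(\log n/(4d))^d$. This completes the proof of Theorem 1. □

Monotonicity is essential. For the positive generator $e^{-x}(1+cx)$, the right side of (2) is unbounded as $c\to\infty$, already with two states and three tokens.

### 3.2 The Sharp Constant

Write $d=2m+\nu$ with $\nu\in\{0,1\}$. Let $\pi_m$ be the monic Laguerre polynomial of degree $m$ for the weight $x^\nu e^{-x}$ on $[0,\infty)$. It has the least squared norm among monic polynomials of degree $m$, namely $m!(m+\nu)!$ (Szegő, 1975). Define

$$\kappa_d=\frac1{\lfloor d/2\rfloor!\,\lceil d/2\rceil!},\qquad H_d^\star(x)=\kappa_d\int_x^\infty t^\nu\pi_m(t)^2e^{-t}\,dt. \tag{3}$$

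This generator is legal, and it equals $e^{-x}$ times a polynomial with leading term $\kappa_dx^d$.

**Theorem 2 (Sharp gain).** *For fixed $R$, as $n\to\infty$,*

$$\Gamma_R(n)=(\kappa_d+o(1))(\log n)^d.$$

*The lower bound holds for the single generator $H_d^\star$. The upper bound holds even if $\mathcal M$ is restricted to single softmax vectors, with $\alpha\ge0$ chosen from the generator and the list.*

The lower bound is (2) with $H=H_d^\star$ and $y=\log n-\log\log n$. The upper bound has two ingredients.

#### 3.2.1 Distance from Log-Convexity

Put $\omega(z)=(e+z)/\log(e+z)$.

**Lemma 3 (Three-point inequality).** *Let $H\in\mathcal H_R$ satisfy $H(z)=e^{-z}$ for some $z>0$, and put $p(y)=e^yH(y)$. For $0\le y\le z$:*

*(a) $p(y)\le(\kappa_d+\varepsilon)y^d+C_{R,\varepsilon}$ for every $\varepsilon>0$.*

*(b) $p(y)\le C_R\,\omega(z)^d$ if $R$ is even or all rates are real.*

The proof is in Appendix B. To apply the lemma on a general interval, put $\ell=-\log H$ and let $A$ be the chord of $\ell$ over $[v,v']$, with slope $\alpha>0$. The generator $t\mapsto H(v+t/\alpha)/H(v)$ satisfies the hypothesis with $z=\ell(v')-\ell(v)$. For $x\in[v,v']$, its function $p$ satisfies

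$$p(t)=e^{A(x)-\ell(x)},\qquad t=A(x)-\ell(v). \tag{4}$$

Let $\delta=\ell(x)-\ell(v)$. Part (a) gives $t\le\delta+C_R\log(2+t)$, and hence $t\le(1+\varepsilon)\delta+C_{R,\varepsilon}$. Applying (a) again and renaming $\varepsilon$, we obtain

$$e^{A(x)-\ell(x)}\le(\kappa_d+\varepsilon)\big(\ell(x)-\ell(v)\big)^d+C_{R,\varepsilon}. \tag{5}$$

If the chord has slope zero, then $A=\ell$ on $[v,v']$ and these bounds on $e^{A-\ell}$ are trivial.

#### 3.2.2 Choosing One Temperature

We may assume that the gaps are not all equal, since otherwise $w\in\mathcal M$. Fix $L>\log n$ and a nondecreasing function $\phi$ that equals $\ell$ wherever $\ell\le L$. Consider the least concave majorant of the points $(x_i,\phi(x_i))$.

An *edge* is a maximal interval $E=[v,v']$ on which this majorant is affine. Its affine extension $A_E$ has nonnegative slope and satisfies $A_E(x_i)\ge\phi(x_i)$ for every $i$. Call $E$ *active* if $\ell(v)\le L$, and in that case put

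$$D_E=\max\{e^{A_E(x_i)-\ell(x_i)}:x_i\in E,\ \ell(x_i)\le L\}.$$

**Lemma 4 (Selection).** *There is a set $\mathcal E$ of at most $L+1$ active edges such that one of the exponentials $g=e^{-A_E}$, $E\in\mathcal E$, satisfies*

$$\frac{Z_H}{Z_g}\le\frac1{1-ne^{-L}}\sum_{E\in\mathcal E}(3+D_E).$$

*Proof.* Group the active edges by the integer part of $\ell$ at their left endpoints, and keep the rightmost edge of each group. A token with $\ell(x_i)\le L$ lies on an active edge, with left endpoint $u$, say. Let $E=[v,v']$ be the edge kept from that group. Either $x_i\in E$, or $u\le x_i\le v$. In the second case,

$$A_E(x_i)\le\ell(v)<\ell(u)+1\le\ell(x_i)+1.$$

In both cases $H(x_i)\le(3+D_E)e^{-A_E(x_i)}$. The remaining tokens contribute at most $ne^{-L}\le ne^{-L}Z_H$ to $Z_H$. Sum over tokens and choose the kept edge with the largest $Z_g$. □

*Proof of the upper bound in Theorem 2.* Take $\phi=\ell$ and $L=\log n+\log\log n$. Since $g\le H$ on the list, $w_i^g/w_i\le Z_H/Z_g$. The numbers $\delta_E=\min(\ell(v'),L)-\ell(v)$ sum to at most $L$, so $\sum_E\delta_E^d\le L^d$. Lemma 4 and (5) give

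$$Z_H/Z_g\le(1+o(1))\big[(\kappa_d+\varepsilon)L^d+C_{R,\varepsilon}|\mathcal E|\big].$$

For $d\ge2$ the last term is negligible, because $|\mathcal E|\le L+1$.

For $d=1$, positivity forces real rates. If $H$ is a positive sum of at most two exponentials, one of them carries at least half of $Z_H$ and gives weight ratio at most $2$. Otherwise $H=(1+cx)e^{-ax}$, or $H$ is a sum of two exponentials of opposite signs. In both cases $HH''-(H')^2\le0$. Thus $\ell$ is convex, there is only one edge, and the last term is again negligible. □

### 3.3 Bayes-Optimal Tasks

**Theorem 3 (Rates and parity).** *For fixed $R$, as $n\to\infty$,*

$$B_R^{\rm real}(n)=\Theta_R\!\left(\Big(\frac{\log n}{\log\log n}\Big)^d\right),\qquad
B_R(n)=\begin{cases}\Theta_R\big((\log n/\log\log n)^d\big),&R\text{ even},\\[2pt] \Theta_R\big((\log n)^d\big),&R\text{ odd}.\end{cases}$$

#### 3.3.1 Task Construction

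Let $z=\frac12\log n$ and $0<y<z$. Suppose that $H(z)\ge e^{-z}$ and that $K:=H(y)/H(z)^{y/z}\ge1$. Place

$$1,\qquad\lceil H(z)^{-y/z}\rceil,\qquad\lceil1/H(z)\rceil$$

tokens at gaps $0,y,z$. This uses at most $3+2\sqrt n\le n$ tokens for $n\ge9$. The three groups contribute $1$, a number in $[K,K+1]$, and a number in $[1,2]$ to $Z_H$.

For $q\in\mathcal M$, let $M$ be the larger of the ratios $q/w$ at gaps $0$ and $z$. By (1), the ratio at $y$ is at most $M/K$. Since $q$ sums to one, $Z_H\le M(1+(K+1)/K+2)\le5M$. The group that attains $M$ then gives

$$\sum_i\frac{q_i^2}{w_i}\ge\frac{M^2}{Z_H}\ge\frac{Z_H}{25}\ge\frac K{25}.$$

*Real rates.* Take $H=e^{-x}(1+x/d)^d$ and $y=z/\log z$. Since $(1+z/d)^{d/\log z}$ stays bounded, $K=\Theta_R((z/\log z)^d)$.

*Odd $R=2m+1$.* Take

$$H(x)=e^{-x}\big(1+f(x)^2\big)^m,\qquad f(x)=\frac z{\pi m}\sin\frac{\pi x}z. \tag{6}$$

Its rates are $1+2\pi ik/z$ for $|k|\le m$. It is legal because $|f'|\le1/m$ implies $2mff'/(1+f^2)\le1$. We have $H(z)=e^{-z}$, and $y=z/2$ gives $K\ge(z/(\pi m))^d$.

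These two choices prove all the lower bounds.

#### 3.3.2 Matching Upper Bound

The bound $B_R(n)=O_R((\log n)^d)$ follows from $\beta\le\gamma$ and Theorem 2. It remains to treat even $R$ and real rates.

Apply Lemma 4 with $L=2\log n$ and $\phi=\min(\ell,(\ell+L)/2)$. On the list, $g\le\max(H,\sqrt{He^{-L}})$, so $g^2/H\le g+e^{-L}$. With $T=Z_H/Z_g$, we get

$$\beta\le\frac{Z_H}{Z_g^2}\sum_i\frac{g(x_i)^2}{H(x_i)}\le T+\frac{T^2}n .$$

It therefore suffices to show that $\sum_{E\in\mathcal E}(3+D_E)=O_R((L/\log L)^d)$. Consider an active edge $E=[v,v']$.

If $\ell(v')>3L$, the slope of $A_E$ divided by the slope of the chord of $\ell$ is

$$\frac12+\frac{L-\ell(v)}{2(\ell(v')-\ell(v))}\le\frac34 .$$

By (4) and Lemma 3(a), $D_E\le\sup_{t\ge0}C_R(1+t)^de^{-t/4}\le C_R$.

If $\ell(v')\le3L$, we use that $A_E$ lies below the chord of $\ell$ on $E$. Lemma 3(b) gives $D_E\le C_R\,\omega(z_E)^d$, where the numbers $z_E=\ell(v')-\ell(v)$ sum to at most $3L$.

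For $d\ge2$ and $0\le z\le3L$, we have $\omega(z)^d\le C_R(e+z)L^{d-1}/(\log L)^d$. Summing over at most $L+1$ edges proves the claim.

For $d=1$, we may assume as in Section 3.2.2 that $\ell$ is convex. The concave majorant then has at most two vertices in the region $\ell\le L$. Hence $|\mathcal E|\le2$ and the sum is $O(\omega(3L))$. □

## 4 Extremal Generators

Each generator (3) is a single polynomial block, so the source paper's merge algorithm evaluates it without modification. The first cases are as follows.

| States $R$ | $e^xH_d^\star(x)$ | Optimal constant $\kappa_d$ | Constant for $e^{-x}(1+x/d)^d$ |
|---|---|---|---|
| 2 | $1+x$ | $1$ | $1$ |
| 3 | $1+x^2$ | $1$ | $1/4$ |
| 4 | $1+x-\frac12x^2+\frac12x^3$ | $1/2$ | $1/27$ |
| 5 | $1+2x^2-x^3+\frac14x^4$ | $1/4$ | $1/256$ |

The last column concerns the source paper's polynomial ray at its monotonicity boundary. Its constant is at least $d^{-d}$ by (2). For the reverse inequality, compare it with $g=e^{-x}\le H$. Tokens with $H\ge1/(n\log n)$ have $x\le(1+o(1))\log n$, and the others carry a vanishing share of $Z_H$.

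## 5 Related Work

**Attention and softmax mixtures.** The closest work is Anonymous (2027). The generator model, merge rule, continuation argument and Gaussian tasks come from that paper, as does the use of three-score inequalities as risk certificates. It certifies gaps on particular tasks, and gives neither an upper bound on the gain nor its growth with length. Its qualitative theory builds on Engert (1970) and Andersson & Carlsson (2017). The preprint *The Convex Hull of Scalar Softmax Attention* (2027) studies mixtures for tables indexed by several queries. Our comparison fixes the query and the scores.

**Matrix-exponential distributions.** A legal exponential polynomial that vanishes at infinity is the survival function of a matrix-exponential law. Aldous & Shepp (1987) minimized variance over phase-type laws. Battagliola & Peralta (2026) solved the variance problem for real spectra by decomposing densities into single-pole polynomial squares, and their optimizers also come from Laguerre polynomials. The density in (3) belongs to their single-pole family. Our functional and extremal polynomial differ from theirs. Our upper bounds also cover complex spectra, where (6) changes the answer to the Bayes problem.

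**Exponential-sum inequalities.** Estimates that depend only on the number of terms go back to Turán (1984); see also Nazarov (1993) and Erdélyi (2016). Appendix A uses standard tools of that subject: contour integrals, Blaschke products and Cartan's covering argument (Levin, 1996). To our knowledge, Lemmas 2 and 3 and the three theorems are new.

## 6 Conclusion

For monotone generators at a fixed state budget, the aggregation gain over softmax mixtures is unbounded but polylogarithmic in context length. Laguerre generators attain its sharp leading constant. On Bayes-optimal tasks, oscillating generators improve the order of the gain precisely at odd budgets.

## Limitations

The results concern worst-case score lists, maximum-centered generators and independent Gaussian noise, with both competitors using the same scores. They do not predict language-modeling loss. The constant $C$ is large, so Theorem 1 is not a useful numerical bound at practical lengths.

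The tasks behind $\Gamma_R$ allow arbitrarily unequal noise variances, whereas those in Section 3.3.1 need a variance ratio of at most $\sqrt n$. The extremal MSE ratios are approached at low noise. The leading constants in Theorem 3 remain open.

## A The Exponential Envelope

We prove Lemma 2. First let $H$ be a positive nonincreasing exponential polynomial of order exactly $r\le R$, with $H(0)\le1$ and $H(\infty)=0$. Its rates $a_1,\dots,a_r$ then have positive real parts. Distances, discs and lengths in this appendix are hyperbolic.

### A.1 Transform bound

For $u\ge0$, the transform $F_u(\zeta)=\int_0^\infty H(u+x)e^{\zeta x}dx$ extends to a rational function with poles at the rates. Since $\int_u^\infty|H'|=H(u)$, integration by parts gives $|\zeta F_u(\zeta)|\le2H(u)$ on the imaginary axis.

The function $\zeta F_u(\zeta)\prod_k(\zeta-a_k)/(\zeta+\bar a_k)$ is bounded and holomorphic on the right half-plane. By the maximum principle, its modulus is at most $2H(u)$ there. Now $|\zeta-a|/|\zeta+\bar a|=\tanh(\operatorname{dist}(\zeta,a)/2)$ and $\coth t\le1+1/t$. Therefore

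$$|F_u(\zeta)|\le\frac{2H(u)}{\operatorname{Re}\zeta}\prod_{k=1}^r\Big(1+\frac2{\operatorname{dist}(\zeta,a_k)}\Big). \tag{7}$$

### A.2 Clusters of rates

For $1\le j\le r$, call an open disc of radius $j/L$ *heavy* if it contains at least $j$ rates. Repeatedly choose a heavy disc of largest radius that is disjoint from those already chosen. At most $r$ discs are chosen, and their radii sum to at most $r/L$. Let $\Omega$ be the union of these discs with their radii doubled.

Every heavy disc meets a chosen disc of at least its own radius, so its center lies in $\Omega$. Hence $\Omega$ contains all the rates. Moreover, for $\zeta\notin\Omega$, the $j$th nearest rate is at distance at least $j/L$. On $\partial\Omega$, the product in (7) is therefore at most

$$\prod_{j=1}^r\frac{3L}j\le\Big(\frac{3eL}r\Big)^r=:\Pi .$$

A circle of radius $t\le1$ has length $2\pi\sinh t\le4\pi t$. Thus the boundaries of the components of $\Omega$ have total length at most $8\pi r/L$.

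Each component $U$ has diameter at most $4r/L$. Put $\alpha_U=\max_{\bar U}\operatorname{Re}\zeta$. Since $\log\operatorname{Re}\zeta$ is $1$-Lipschitz,

$$(1-4r/L)\,\alpha_U\le\operatorname{Re}\zeta\le\alpha_U\qquad\text{on }\bar U. \tag{8}$$

### A.3 One exponential for each cluster

By the residue theorem, $H=\sum_UH_U$, where

$$H_U(y)=-\frac1{2\pi i}\oint_{\partial U}e^{-\zeta(y-u)}F_u(\zeta)\,d\zeta .$$

The integral does not depend on $u$, because $F_0-e^{\zeta u}F_u=\int_0^uH(x)e^{\zeta x}dx$ is entire. We may therefore optimize $u$ separately for each component. Put

$$c_U=\inf_{u\ge0}H(u)e^{\alpha_Uu}\le1,\qquad g_U(x)=c_Ue^{-\alpha_Ux}\le H(x),\qquad M_U=\frac{\Pi}{\pi}\operatorname{length}(\partial U).$$

For $y\ge0$, inequalities (7) and (8) give

$$|H_U(y)|\le M_U\,c_U\,e^{-(1-4r/L)\alpha_Uy}.$$

Since $L\ge8r$ and $et\le e^t$, we have $\sum_UM_U\le(8r/L)\Pi\le e^{3L}$. The components with $\alpha_Uy\ge8L$ thus contribute at most $e^{3L}e^{-4L}=e^{-L}$ in total. Every other component contributes at most $e^{32r}M_Ug_U(y)$. The envelope holds with $b_U=e^{32r}M_U$, and

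$$S\le S_r:=24e\cdot e^{32r}(3eL/r)^{r-1}.$$

This expression increases in $r$ for $r\le L$, and $S_R\le(CL/d)^d$ because $R\le2d$.

For the second bound on $S$, note that $S_r\le C_RL^{d-1}$ when $r<R$. When $r=R$, the rate farthest from $\zeta$ is at distance at least $\Delta/2$. We may then replace $\Pi$ by its minimum with $(3L)^{R-1}(1+4/\Delta)$, which gives $S\le C_RL^{d-1}(1+1/\Delta)$.

Finally, suppose that $H(\infty)>0$. By analyticity, $H-H(\infty)$ is either zero or a function of the kind just treated, of order at most $R-1$. Add the constant $H(\infty)\le H$ to its envelope with coefficient $1$. Both bounds on $S$ persist. □

## B The Three-Point Inequality

We prove Lemma 3. Apply Lemma 2 with $L=\max(y,8R)$. Each $g_j$ satisfies $g_j(0)\le1$ and $g_j(z)\le e^{-z}$, so $g_j(y)\le e^{-y}$. Hence $p(y)\le S+1$, which gives

$$p(y)\le C_R(1+y)^d,\qquad p(y)\le C_R(1+y)^{d-1}(1+1/\Delta). \tag{9}$$

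If $H$ has order below $R$, the second bound proves both (a) and (b). Assume from now on that the order is $R$.

### B.1 Endpoint transforms

Put $\lambda_k=1-a_k$, $\chi(s)=\prod_k(s-\lambda_k)$ and $\Lambda=\max_k|\lambda_k|$. Since $H$ is bounded, $\operatorname{Re}\lambda_k\le1$. For $u\in\{0,z\}$, write

$$\int_0^\infty p(u+x)e^{-sx}dx=\frac{N_u(s)}{\chi(s)},$$

where $N_u$ is a real polynomial of degree at most $d$. We use three facts.

**(F1)** The coefficients of $N_u$ have modulus at most $C_R(1+\Lambda)^R$. Indeed, $p(u)=1$ and $p'\le p$, so $0<p(u+x)\le e^x$. Thus $|N_u(s)|\le|\chi(s)|$ for $s\ge2$, and we interpolate at $s=2,\dots,d+2$.

**(F2)** The function $(N_0-e^{-sz}N_z)/\chi=\int_0^zp(x)e^{-sx}dx$ is entire.

**(F3)** For either endpoint $u$, integration around all the roots gives

$$p(y)=\frac1{2\pi i}\oint\frac{e^{s(y-u)}N_u(s)}{\chi(s)}\,ds .$$

This is a divided difference of order $d$. The Hermite–Genocchi formula (de Boor, 2005) bounds it by

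$$p(y)\le\frac1{d!}\max_{s\in\operatorname{conv}\{\lambda_k\}}\Big|\partial_s^d\big(e^{s(y-u)}N_u(s)\big)\Big|. \tag{10}$$

### B.2 Localization of the rates

We claim that

$$p(y)\le C_R\,y^{d-1}(1+1/\Lambda),\qquad1\le y\le z. \tag{11}$$

If $\Lambda\le1/y$ or $\Delta\ge\min(1,\Lambda)/12$, this follows from (9). Otherwise any two rates satisfy

$$|a_j-a_k|\le(e^\Delta-1)\operatorname{Re}a_k\le2\Delta(1+\Lambda)\le\Lambda/3.$$

The roots are closed under conjugation, so their imaginary parts have modulus at most $\Lambda/6$. Their real parts therefore share one sign and have modulus at least $\Lambda/2$.

Choose $u=0$ if that sign is negative and $u=z$ if it is positive. With $t=|y-u|$, inequality (10) and (F1) give

$$p(y)\le C_R(1+\Lambda)^{2R}(1+t)^de^{-t\Lambda/2}.$$

If $\Lambda\le2$, this is at most $C_R\Lambda^{-d}\le C_Ry^{d-1}/\Lambda$. If $\Lambda>2$, the sign must be negative, so $t=y\ge1$ and the bound is at most $C_R$. This proves (11).

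### B.3 The leading constant

Suppose that (a) fails for some $\varepsilon$. By (9), there is a sequence of triples $(H,z,y)$ with $y\to\infty$ and $p(y)\ge(\kappa_d+\varepsilon)y^d$. By (11), $\Lambda=O(1/y)$. By (F1), we may pass to a subsequence along which $N_0$ and $N_z$ converge coefficientwise.

Fix $u\in\{0,z\}$ and let $N$ be the limit of $N_u$. Since $\chi\to s^R$, we can integrate over $|s|=1$ in (F3). This shows that $p(u+x)$ and its derivative converge locally uniformly to a polynomial $P(x)$ and its derivative. The degree of $P$ is at most $d$, and its coefficient of $x^d$ is $c=N(0)/d!$.

The polynomial $Q=P-P'$ has the same coefficient of $x^d$. It is nonnegative on $[0,\infty)$, and $\int_0^\infty Qe^{-x}dx=P(0)=1$. Every polynomial nonnegative on the half-line has the form $\sum_jf_j^2+x\sum_j\tilde f_j^2$ with real polynomials $f_j,\tilde f_j$. Leading terms in this sum cannot cancel, so every summand has degree at most $d$.

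Consequently, $c$ is the sum of the squared coefficients of $x^m$ in the $f_j$ if $\nu=0$, and in the $\tilde f_j$ if $\nu=1$. The minimal-norm property of $\pi_m$ gives $0\le c\,m!(m+\nu)!\le1$. Thus

$$\lim|N_u(0)|\le d!\,\kappa_d\qquad\text{for both endpoints }u. \tag{12}$$

Let $\lambda$ be a root with largest real part. Apply (10) with $u=0$. Since all roots are $O(1/y)$, Leibniz's rule gives

$$d!\,p(y)/y^d\le e^{y\operatorname{Re}\lambda}|N_0(\lambda)|+O(1/y).$$

By (F2), $e^{z\lambda}N_0(\lambda)=N_z(\lambda)$. Since $0\le y\le z$, the first term on the right is at most $\max(|N_0(\lambda)|,|N_z(\lambda)|)$. Now (12) gives $\limsup p(y)/y^d\le\kappa_d$, a contradiction. This proves (a).

### B.4 Two real roots

Under the hypothesis of (b), $\chi$ has at least two real roots, counted with multiplicity. This is immediate for real rates. For even $R$, use Landau's theorem: the Laplace transform of a nonnegative function is singular at its real abscissa of convergence, when that abscissa is finite (Widder, 1941, Chapter II). Applied to $p$, it gives one real root, and conjugate pairing forces a second.

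By (9), we may assume that $y\ge1$ and that $z$ exceeds a constant depending on $R$. If $\Lambda\ge z^{-1/2}$, then (11) gives $p(y)\le C_Rz^{d-1/2}$, which suffices. So let $\Lambda<z^{-1/2}$. The coefficients of $N_0$ and $N_z$ are then bounded by $C_R$.

Suppose that $|N_0(0)|$ and $|N_z(0)|$ both exceed $z^{-1/4}$. On the real interval $|s|\le z^{-1/2}$, both polynomials then have modulus at least $z^{-1/4}/2$. The function $e^{sz}N_0/N_z$ has logarithmic derivative $z+O_R(z^{1/4})\ne0$ there. It can therefore take the value $1$ at most once, counted with multiplicity. This contradicts (F2) at the two real roots.

Hence one endpoint $u_*$ satisfies $|N_{u_*}(0)|\le z^{-1/4}$, and so

$$|N_{u_*}(s)|\le C_Rz^{-1/4}\qquad\text{for }|s|\le z^{-1/4}.$$

Surround each root by a Euclidean disc of radius $\eta=\log z/(8Rz)$. The components of their union lie in $|s|\le z^{-1/4}$ and have diameter at most $\log z/(4z)$. By (F2), we may use either endpoint in (F3) on each component.

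- On a component in the left half-plane, use $u=0$.
- On a component in the right half-plane, use $u=z$.
- On a component meeting the imaginary axis, use $u=u_*$. There $|e^{s(y-u_*)}|\le z^{1/4}$.

In every case $|e^{s(y-u)}N_u(s)|\le C_R$ on the boundary. Also $|\chi|\ge\eta^R$ there, and the total boundary length is at most $2\pi R\eta$. Therefore

$$p(y)\le C_R\,\eta^{-d}\le C_R\,\omega(z)^d,$$

which proves (b). □
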